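\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,lmargin=2.9cm,rmargin=2.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}
\newcommand{\xmax}{x_{\max}}

\title{A Short Proof of the General Drift Theorem with Tail Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drift analysis turns information on single steps of a random process into
bounds on its hitting time. The general drift theorem of Lehre and Witt
supplies four such bounds, two on the expectation and one on each tail. We
derive all four at once from a classical stopping inequality with a two-line
proof. Each bound then takes one estimate that holds on every sample path.
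Dominated convergence, the union bound and the separate treatment of absorbing
targets all disappear. The lower tail bound comes out stronger: a sum is
replaced by its largest term, which is optimal. We also show that the original
wording is false without three side conditions, which hold in the usual
applications.
\end{abstract}

\section{Introduction}

The running time of a randomized search heuristic is commonly modelled as the
first time at which a real-valued process $(X_t)_{t\in\N_0}$, such as the
distance from an optimum, falls to a threshold~$a$. Drift analysis bounds this
time~$T_a$ in terms of the one-step behaviour of the process. He and
Yao~\cite{HeYao}, building on Hajek~\cite{Hajek}, brought the method to
evolutionary computation, where many variants have since
appeared~\cite{Koetzing,Lengler}. Lehre and Witt~\cite[Theorem~2]{LW} united
additive, multiplicative and variable drift in one general drift theorem. Its
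Statements~(i) and~(ii) bound the expected hitting time from above and below,
and its Statements~(iii) and~(iv) bound the upper and the lower tail.

The proof in~\cite{LW} runs an induction for each of the four statements. The
first two are reduced to the additive drift theorem, whose lower bound is
proved by dominated convergence. Other proofs of that lower bound also have to
control the process at infinity. The elementary one of
Lengler~\cite[Theorem~1]{Lengler}, following Lengler and Steger~\cite{LS},
distinguishes whether or not $\Pr(T_0>t)$ tends to~$0$. K\"otzing and
Krejca~\cite[Theorem~7]{KK}, who require only bounded expected step sizes,
distinguish whether or not $E(T_0)$ is finite and then invoke optional stopping
at an unbounded time. A recent version by Gao, He and
Jiang~\cite[Lemma~2.5]{GHJ} stops at a fixed horizon, as we do, but assumes an
integrable hitting time. For the tails, \cite{LW} follows Hajek in estimating
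exponential moments at fixed times. The lower tail then needs a union bound,
and a second argument to avoid the resulting loss when the target is absorbing.

Our contribution is a single proof for the whole theorem. All four hypotheses
say that some process does not increase in expectation before the target is
hit. We stop this process at time $\min\{T_a,n\}$ and bound its value from
below on each path. For~(ii), the paths that are unfinished at time~$n$ are
charged to the hitting time itself, so it is irrelevant whether that time is
finite. For~(iv), the process is inspected at the moment it hits the target, so
there is nothing to sum over and its later behaviour plays no role.

The ingredients are classical. Lemma~\ref{lem:stop} is the elementary fact that
stopping preserves supermartingales~\cite[Section~10.9]{Williams}. Adding a
linear function of time to the potential is standard~\cite{KK}, and for~(i)
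alone our argument is the textbook one; see \cite[Theorem~2.6.2]{MPW} and
\cite[Lemma~2.4]{GHJ}. Statement~(iii) rests on the exponential method
of~\cite{Hajek,LW}. Stopping in place of a union bound is the idea behind
Ville's inequality~\cite{Ville} and time-uniform Chernoff bounds~\cite{HRMS}.
What we add is the joint derivation, the pathwise estimate for~(ii), and the
corrected and optimal form of~(iv). None of the cited results is used in the
proof.

Section~\ref{sec:prel} fixes notation and proves the stopping inequality.
Section~\ref{sec:main} states the theorem, recovers the original bounds from
it, and gives the proof. Section~\ref{sec:tight}, on which the proof does not
depend, shows that each departure from the original wording is forced.

\section{Preliminaries}
\label{sec:prel}

Throughout, $(X_t)_{t\in\N_0}$ takes values in a set $S\subseteq\R$ and is
adapted to a filtration $(\F_t)_{t\in\N_0}$. We write
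$T_a:=\min\{t\mid X_t\le a\}$, where $\min\emptyset:=\infty$, and
$s\wedge t:=\min\{s,t\}$. Relations between random variables hold almost
surely.

No integrability is assumed. The conditional expectation of a variable that is
bounded below always exists, possibly with value~$+\infty$, and obeys the usual
rules with $0\cdot\infty=0$. For a non-negative adapted process,
$E(Y_t-Y_{t+1}\mid\F_t)$ means $Y_t-E(Y_{t+1}\mid\F_t)$. A condition written
in~\cite{LW} as $E(W\,;\,A\mid\F_t)\le0$, with $A\in\F_t$, appears here in the
equivalent form ``$E(W\mid\F_t)\le 0$ on~$A$''.

\begin{lemma}[Stopping Inequality]
\label{lem:stop}
Let $T$ be a stopping time, possibly infinite, and let $(Z_t)_{t\in\N_0}$ be a
real-valued adapted process such that each $Z_t$ is bounded below. If
$E(Z_{t+1}\mid\F_t)\le Z_t$ on $\{T>t\}$ for all~$t$, then
$E(Z_{T\wedge n}\mid\F_0)\le Z_0$ for all $n\in\N_0$.
\end{lemma}

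\begin{proof}
Since $Z_{T\wedge t}$ and $\indic{T>t}$ are $\F_t$-measurable,
\[
E(Z_{T\wedge(t+1)}\mid\F_t)
=Z_{T\wedge t}\,\indic{T\le t}+E(Z_{t+1}\mid\F_t)\,\indic{T>t}
\le Z_{T\wedge t}.
\]
By the tower property, the sequence $E(Z_{T\wedge t}\mid\F_0)$, which starts
at~$Z_0$, is non-increasing.
\end{proof}

\section{General Drift Theorem}
\label{sec:main}

As in~\cite{LW}, progress is measured by a potential function~$g$, and the
bounds $\beta(t)$ on the moment-generating function of a step may vary with
time. Given $\beta\colon\N_0\to\R^+$, we abbreviate
\[
B_t:=\prod_{r=0}^{t-1}\beta(r)
\qquad\text{and}\qquad
M_t:=\max_{1\le s<t}B_s,
\]
where $B_0=1$ and $M_1:=0$.

\begin{theorem}[General Drift Theorem, following \cite{LW}]
\label{thm:main}
Let $a\ge0$ with $0,a\in S$. Let $g\colon S\to\R_{\ge0}$ be measurable with
$g(0)=0$ and $g(x)>g(a)$ whenever $x>a$, and put
$\Delta_t:=g(X_t)-g(X_{t+1})$. Let $\alpha,\lambda,\xmax>0$, let
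$\beta\colon\N_0\to\R^+$, and let $t^*$ be a positive integer. Hypotheses
involving~$t$ are required for all $t\in\N_0$.
\begin{enumerate}[label=(\roman*)]
\item If $E(\Delta_t\mid\F_t)\ge\alpha$ on $\{X_t>0\}$, then
$E(T_0\mid\F_0)\le g(X_0)/\alpha$.

\item Let the process be non-negative or, more generally, let $g(x)=0$ for all
states $x\le0$. If $g(X_t)\le\xmax$, and $E(\Delta_t\mid\F_t)\le\alpha$ on
$\{X_t>0\}$, then $E(T_0\mid\F_0)\ge g(X_0)/\alpha$.

\item If $E(e^{-\lambda\Delta_t}\mid\F_t)\le\beta(t)$ on $\{X_t>a\}$, then
\[
\Pr(T_a>t^*\mid\F_0)<B_{t^*}\,e^{\lambda(g(X_0)-g(a))}.
\]

\item If $E(e^{\lambda\Delta_t}\mid\F_t)\le\beta(t)$ on $\{X_t>a\}$, then for
every upper bound $c$ of~$g$ on the target $\{x\in S\mid x\le a\}$,
\[
\Pr(T_a<t^*\mid\F_0)\le M_{t^*}\,e^{-\lambda(g(X_0)-c)}
\qquad\text{on }\{X_0>a\}.
\]
\end{enumerate}
\end{theorem}

Statements (i)--(iii) are those of~\cite{LW}, including the strict inequality.
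The non-negativity in~(ii) is a standing convention in
\cite[Section~2]{LW}, although it is not repeated in the theorem there.

\medskip\noindent
\textbf{Special cases of (iv).} The two lower tail bounds stated in~\cite{LW}
are
\begin{align}
\Pr(T_a<t^*\mid\F_0)&\le\Bigl(\,\sum_{s=1}^{t^*-1}B_s\Bigr)\,
 e^{-\lambda(g(X_0)-g(a))},\label{eq:sum}\\
\Pr(T_a<t^*\mid\F_0)&\le B_{t^*}\,e^{-\lambda(g(X_0)-g(a))}
 \qquad\text{for an absorbing target.}\label{eq:abs}
\end{align}
Their proof tacitly uses that $g\le g(a)$ on the target. This holds if $g$ is
non-decreasing, and also if $a=0$ and $S\subseteq\R_{\ge0}$. Under this
condition we may take $c=g(a)$. Then (iv) implies~\eqref{eq:sum}, since the
maximum is at most the sum. It implies~\eqref{eq:abs}, even without absorption,
whenever $M_{t^*}\le B_{t^*}$, in particular if $\beta\ge1$. Every application
of~(iv) in~\cite{LW} has a non-decreasing~$g$ and $\beta\ge1$.
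Section~\ref{sec:tight} shows that the original bounds are false without these
two conditions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T:=T_0$ in (i) and~(ii), and $T:=T_a$ in (iii) and~(iv). Write
$Y_t:=g(X_t)$ and let $Z_t$ be, respectively,
\[
Y_t+\alpha t,\qquad -Y_t-\alpha t,\qquad
e^{\lambda Y_t}/B_t,\qquad e^{-\lambda Y_t}/B_t.
\]
Each $Z_t$ is bounded below. A step adds $\mp(\Delta_t-\alpha)$ to the first
two processes and multiplies the last two by
$e^{\mp\lambda\Delta_t}/\beta(t)$. In each case the hypothesis therefore gives
$E(Z_{t+1}\mid\F_t)\le Z_t$ on $\{T>t\}$, and Lemma~\ref{lem:stop} yields
$E(Z_{T\wedge n}\mid\F_0)\le Z_0$. On the other hand, for $n\ge1$,
\begin{alignat*}{3}
&\text{(i)}\quad& Z_{T\wedge n}&\ge\alpha\,(T\wedge n),
 &\quad&\text{as $Y_{T\wedge n}\ge0$;}\\
&\text{(ii)}\quad& Z_{T\wedge n}&\ge-(\alpha+\xmax/n)\,T,
 &&\text{as $Y_{T\wedge n}\le\xmax\indic{T>n}\le\xmax T/n$;}\\
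&\text{(iii)}\quad& B_nZ_{T\wedge n}&>e^{\lambda g(a)}\,\indic{T>n},
 &&\text{as $Z_{T\wedge n}>0$, and $Y_n>g(a)$ if $T>n$;}\\
&\text{(iv)}\quad& M_nZ_{T\wedge n}&\ge e^{-\lambda c}\,\indic{0<T<n},
 &&\text{as $Y_T\le c$ and $B_T\le M_n$ if $0<T<n$.}
\end{alignat*}
Take expectations given~$\F_0$. The first two lines become
\[
Y_0\ge\alpha\,E(T\wedge n\mid\F_0)
\qquad\text{and}\qquad
Y_0\le(\alpha+\xmax/n)\,E(T\mid\F_0).
\]
Letting $n\to\infty$ proves~(i), by monotone convergence, and~(ii). For
$n=t^*$, the last two lines become (iii) and~(iv). Here the inequality in~(iii)
stays strict because a positive variable has positive conditional expectation,
and in~(iv) we use $\{T>0\}=\{X_0>a\}\in\F_0$.
\end{proof}

\begin{remark}
It matters that $Z_t$ is stopped as a whole. If, as in~\cite{LW}, only $X_t$ is
frozen while $B_t$ keeps running, then a frozen step has
$e^{\pm\lambda\Delta_t}=1$, which violates the moment bound when $\beta(t)<1$.
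If the moment bound in~(iv) is assumed inside an absorbing target as well, and
$g\le g(a)$ there, then \eqref{eq:abs} does hold for every~$\beta$: apply
Lemma~\ref{lem:stop} with $T=\infty$ and use
$B_nZ_n\ge e^{-\lambda g(a)}\indic{T_a\le n}$.
\end{remark}

\section{Tightness of the Bounds}
\label{sec:tight}

We needed three conditions to recover the original wording: $g=0$ on the target
in~(ii), $g\le g(a)$ on the target in \eqref{eq:sum} and~\eqref{eq:abs}, and
$M_{t^*}\le B_{t^*}$ in~\eqref{eq:abs}. We now show that none can be dropped.

\subsection{The Potential on the Target}

Fix any $g$ as in Theorem~\ref{thm:main} and a state $y>a$, so that $g(y)>0$.
Let the process start in~$y$, jump to a target state~$x$ and stay there. Its
hitting time is~$1$, and $\Delta_0=g(y)-g(x)$.

Suppose that $x\le0$ and $g(x)>0$. Every $\alpha$ with
$\max\{0,\Delta_0\}<\alpha<g(y)$ satisfies the drift condition of~(ii), but
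$g(X_0)/\alpha>1=T_0$. An instance is $g=\lvert\cdot\rvert$ with $a=0$, $y=1$
and $x=-1$.

Suppose that $x\le a$ and $g(x)>g(a)$. The moment bound in~(iv) holds with
$\beta(0)=e^{\lambda\Delta_0}$ and $\beta(t)=1$ for $t\ge1$. For $t^*=2$, both
\eqref{eq:sum} and~\eqref{eq:abs} assert $1\le e^{-\lambda(g(x)-g(a))}$, which
is false. An instance is $g(z)=z\bmod2$ on $S=\{0,1,2,3\}$ with $a=2$, $y=3$
and $x=1$.

\subsection{The Factor in the Lower Tail}

Consider the walk on $\N_0$ that starts in~$1$, moves up with
probability~$9/10$ and down otherwise, and is absorbed in~$0$. With $a=0$,
$g(x)=x$ and $e^\lambda=3$, the moment bound in~(iv) holds for $\beta(t)=3/5$.
Then \eqref{eq:abs} asserts $\Pr(T_0<3)\le(3/5)^3/3=0.072$, whereas this
probability is~$0.1$. In fact, $M_{t^*}$ is the best possible factor for every
choice of the parameters.

\begin{theorem}
\label{thm:tight}
Let $\lambda>0$, $\beta\colon\N_0\to\R^+$, an integer $t^*\ge2$ and
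$0<\epsilon<1$ be given. There is a non-negative process with absorbing
state~$0$ and constant $X_0>0$ that satisfies the hypothesis of~(iv) for $a=0$
and $g(x)=x$, and for which
\[
\Pr(T_0<t^*)=(1-\epsilon)\,M_{t^*}\,e^{-\lambda X_0}.
\]
In particular, \eqref{eq:abs} has a counterexample whenever $M_{t^*}>B_{t^*}$.
\end{theorem}

\begin{proof}
Choose $1\le s<t^*$ with $B_s=M_{t^*}$. Put $x_t:=x_0-(\ln B_t)/\lambda$, where
$x_0$ is so large that $x_0,\dots,x_s>0$. Let $X_t:=x_t$ for $t<s$. Let
$X_s:=0$ with probability $p:=(1-\epsilon)e^{-\lambda x_s}$, and
$X_s:=x_s+\ln(1/\epsilon)/\lambda$ otherwise. For $t\ge s$, let $X_{t+1}:=0$ if
$X_t=0$, and $X_{t+1}:=X_t+\lvert\ln\beta(t)\rvert/\lambda$ otherwise.

For $t\ne s-1$ we have $e^{\lambda\Delta_t}\le\beta(t)$ on $\{X_t>0\}$ by
construction. For the one random step,
\[
E(e^{\lambda\Delta_{s-1}})
\le e^{\lambda x_{s-1}}\bigl(p+\epsilon e^{-\lambda x_s}\bigr)
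=e^{\lambda(x_{s-1}-x_s)}=\beta(s-1).
\]
Hence the hypothesis holds for the natural filtration, and
$\Pr(T_0<t^*)=p=(1-\epsilon)B_se^{-\lambda x_0}$.
\end{proof}

\section{Conclusions}

The general drift theorem follows from one stopping inequality and four
pathwise estimates. Apart from the basic rules for conditional expectations,
the proof needs only one use of monotone convergence. It also merges the two
lower tail bounds of Lehre and Witt into a single optimal one, so applications
no longer have to check whether the target is absorbing.

\end{document}
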